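# The Law of a Restored Pixel and the Rate of Exact Fitting in Variational Removal of Impulse Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study images restored by minimizing an $\ell_1$ data-fidelity term plus a regularization term, of weight $\beta$, whose potential $\varphi$ has a positive Lipschitz second derivative. Suppose that on a sufficiently large square the data are independent, with an arbitrary common law $\mu$ on $[0,1]$. We show that, when an explicit smoothing length is large, the law of the restored central pixel is close to the one with density proportional to $\exp(-4\pi\kappa\beta\varphi''(0)\int|t-s|\,d\mu(s))$. Here $\kappa=1$ for 4 neighbors and $\kappa=3$ for 8 neighbors. The error bound is uniform in $\mu$. We then determine how often an uncorrupted pixel is fitted exactly. Let a fraction $\varepsilon\to0$ of a sufficiently large flat gray region escape symmetric salt-and-pepper noise, and let $\beta$ lie between two fixed powers of $1/\varepsilon$ with exponents larger than one. The probability of an exact fit is then $(2+o(1))\,\varepsilon\ln(1/\varepsilon)$. The constant depends neither on $\varphi$, nor on $\beta$, nor on the neighborhood.

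**Keywords:** dimensional reduction, exact fitting, impulse noise, non-smooth data-fidelity, outlier detection, regularization

## 1. Introduction

Let $y\in[0,1]^\Omega$ be a noisy image on a finite set $\Omega\subset\mathbb Z^2$. We are concerned with the restored image $\hat x$ obtained by minimizing

$$\mathcal F_y(x)=\sum_{i\in\Omega}|x_i-y_i|+\frac\beta2\sum_{i\in\Omega}\ \sum_{j\in(i+\mathcal N)\cap\Omega}\varphi(x_i-x_j), \tag{1}$$

where $\beta>0$ and $\mathcal N$ consists of the 4 or the 8 pixels adjacent to the origin. We put $\kappa=1$ in the first case and $\kappa=3$ in the second, so that $\frac12\sum_{e\in\mathcal N}ee^T=\kappa I$.

*H1.* The function $\varphi$ is even and convex. On $[-1,1]$ it is $\mathcal C^2$, and $\varphi''$ is positive and Lipschitz.

This covers $t^2$ and the edge-preserving potentials $\sqrt{\alpha+t^2}$, $\log\cosh(t/\alpha)$ and $|t|/\alpha-\log(1+|t|/\alpha)$. It excludes $|t|^\alpha$ for $\alpha<2$.

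Following work on non-smooth data-fidelity [2, 14], Nikolova [15] proposed (1) for the removal of impulse noise. Her method regards the pixels of $\hat h=\{i:\hat x_i=y_i\}$ as uncorrupted and all others as outliers. She proved that $\hat h$ is stable under a non-degeneracy condition, and that $\hat x$ does not change when detected outliers are pushed further out. These results do not say how large $\hat h$ is. We ask: *under random impulse noise, what proportion of the uncorrupted pixels is really fitted exactly, and how are the restored values distributed?*

We consider a homogeneous part of an otherwise arbitrary image. Put $\Lambda_n=\{i\in\mathbb Z^2:|i|_\infty\le n\}$.

*H2.* We have $\Lambda_{n+1}\subset\Omega$, and the entries $y_i$, $i\in\Lambda_n$, are independent with a common law $\mu$. The other entries are arbitrary in $[0,1]$.

Both questions have explicit asymptotic answers. In Section 2 we show that, when the smoothing length is large and $n$ is large enough, $\hat x_0$ approximately follows the law

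$$d\nu(t)\ \propto\ \exp\Big(-4\pi\kappa\,\beta\varphi''(0)\int|t-s|\,d\mu(s)\Big)\,dt. \tag{2}$$

Section 3 treats salt-and-pepper noise of density $1-\varepsilon\to1$ on a large flat region. For a polynomial range of $\beta$, an uncorrupted pixel belongs to $\hat h$ with probability asymptotic to $2\varepsilon\ln(1/\varepsilon)$.

The cost-function (1) underlies two-phase methods for dense noise [4], and similar estimators are used for robust smoothing of spatial data [3, 18]. Related theory includes error rates under impulsive noise [11], asymptotics of robust splines obtained by linearization [6], and pointwise formulas for one-dimensional quantile total variation [10]. We know of no earlier non-Gaussian limit law for (1), and of no asymptotic formula for the size of $\hat h$. Linearization cannot give them, because under impulse noise the expected data-fidelity has a corner at the true value.

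Formula (2) is an instance of the dimensional reduction of Parisi and Sourlas [16]. The closest rigorous result is due to Albeverio, De Vecchi and Gubinelli [1, Theorem 4], who build on [12]. They consider $(m^2-\Delta)w+V'(w)=\xi$ on $\mathbb R^2$, with Gaussian white noise $\xi$, a mass $m>0$, and a smooth $V$ subject to convexity and growth conditions. Using supersymmetry, they prove that $w(0)$ has density proportional to $e^{-4\pi(m^2t^2/2+V(t))}$. For lattice surfaces in a random field, orders of magnitude of the fluctuations are given in [7].

Our equation is posed on the lattice and has no mass. Its difference operator is nonlinear, and its noise enters through a discontinuous function. We therefore give a direct quantitative proof, which does not use supersymmetry. The rate of exact fitting needs more than a limit law, since an exact fit is a rare event decided at the scale of a single pixel.

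All longer proofs are collected in the Appendix.

## 2. Distribution of a Restored Pixel

### 2.1. Main Result

Let $a\in[0,1]$ be a median of $\mu$, that is, a minimizer of $\Psi(t)=\int|t-s|\,d\mu(s)$. Put $B=\beta\varphi''(0)$, $\lambda=4\pi\kappa$, and

$$U(t)=B\big(\Psi(a+t/B)-\Psi(a)\big),\qquad \ell=\int_{\mathbb R}e^{-\lambda U(t)}dt. \tag{3}$$

We call $\ell$ the *smoothing length*. The maximum of the density of $\nu$ is $B/\ell$. Since $|U'|=1$ outside an interval of length $B$, we have $\ell\le B+1$. If (1) has several minimizers, $\hat x$ is any measurable choice.

**Theorem 1.** *There are an absolute constant $c>0$ and a constant $C$ depending only on $\varphi$ such that, under* H1 *and* H2, *for every $\mu$ and every $\beta>0$,*

$$\sup_{t\in\mathbb R}\big|\mathbb P(\hat x_0\le t)-\nu((-\infty,t])\big|\le C\Big(\ell^{-c}+\frac{B\ell}{n^2}\Big). \tag{4}$$

Symmetric salt-and-pepper noise on the gray level $a\in(0,1)$ corresponds to

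$$\mu=\varepsilon\delta_a+\tfrac{1-\varepsilon}2(\delta_0+\delta_1). \tag{5}$$

**Corollary 1.** *Let* H1 *and* H2 *hold, with $\varphi$ fixed.*

(a) *Let $\mu$ be given by* (5), *with $a$ fixed. If $\varepsilon\to0$, $\beta\varepsilon\to\infty$ and $n^2\varepsilon/\beta\to\infty$, then $\lambda B\varepsilon(\hat x_0-a)$ converges in law to the Laplace density $\frac12e^{-|t|}$.*

(b) *Let $\mu=\frac12(\delta_0+\delta_1)$. If $\beta\to\infty$ and $n/\beta\to\infty$, then $\hat x_0$ converges in law to the uniform distribution on $[0,1]$.*

(c) *Let $\mu$ be fixed, with a continuous positive density $f$ near $a$. If $\beta\to\infty$ and $n/\beta^{3/4}\to\infty$, then $\sqrt{2\lambda Bf(a)}\,(\hat x_0-a)$ is asymptotically standard normal.*

Indeed, in (a) we have $\Psi(t)-\Psi(a)=\varepsilon|t-a|$ on $[0,1]$ and $\ell\sim2/(\lambda\varepsilon)$. In (b), $\Psi$ is constant on $[0,1]$ and $\ell\sim B$. In (c), $\Psi(a+t)-\Psi(a)\sim f(a)t^2$ and $\ell$ is of order $\sqrt B$.

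### 2.2. Optimality and Comparison

Truncation shows that $\hat x\in[0,1]^\Omega$. We pass to the variables $v=B(\hat x-a)$ and $Y=B(y-a)$. Put $\sigma(t)=\beta\varphi'(t/B)$ for $|t|\le B$, and extend $\sigma$ affinely to a $\mathcal C^1$ function on $\mathbb R$. By H1, for some $c_\varphi>0$,

$$c_\varphi\le\sigma'\le C,\qquad|\sigma'(t)-1|\le C|t|/B. \tag{6}$$

Define $(\mathcal Av)_i=\sum_{e\in\mathcal N}\sigma(v_i-v_{i+e})$ and $(Lv)_i=\sum_{e\in\mathcal N}(v_i-v_{i+e})$. We write $\nabla v$ for the vector of differences along edges, so that $\langle v,Lv\rangle=\|\nabla v\|^2$. On $\Lambda_n$, the condition for a minimum of (1) reads

$$(\mathcal Av)_i+u_i=0,\qquad u_i\in\partial|\cdot|\,(v_i-Y_i). \tag{7}$$

**Lemma 1.** *Let $(v,u)$ and $(v',u')$ satisfy* (7) *on a finite set $\Lambda$, for data $Y\le Y'$. If $v\le v'$ outside $\Lambda$, then $v\le v'$ on $\Lambda$. If moreover $Y=Y'$, then $u\le u'$.*

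Let $\overline v^\Lambda$ and $\underline v^\Lambda$ solve (7) on $\Lambda$ and equal $B(1-a)$ and $-Ba$, respectively, outside $\Lambda$. They exist by convex minimization, take values in $[-Ba,B(1-a)]$, and are unique by Lemma 1. The same lemma shows that $\overline v^\Lambda$ decreases and $\underline v^\Lambda$ increases as $\Lambda$ grows, and that

$$\underline v^{\Lambda_n}\le B(\hat x-a)\le\overline v^{\Lambda_n}. \tag{8}$$

### 2.3. A Smooth Auxiliary Equation

An outlier acts in (7) only through a sign. This suggests comparing $v$ with the solution of an equation driven by random signs. Given $H\ge\ln\ell\ge1$, we write $X\lesssim X'$ if $X\le CH^{C_0}X'$ for an absolute exponent $C_0$.

**Proposition 1.** *Let $P\in\mathcal C^2(\mathbb R)$ satisfy $1/H\le P'\le H$ and $|P''|\le H$. Let $N$ be a sufficiently large multiple of $\lceil\sqrt\ell\,\rceil$. On the torus $(\mathbb Z/N\mathbb Z)^2$, let $\xi_i$ be independent fair signs and let $w$ be the unique solution of*

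$$Lw+\ell^{-1}P(w/\ell)=\xi. \tag{9}$$

*Then $w_0$ can be coupled with a variable $Z$, of density proportional to $\exp(-\lambda\int_0^sP)$, so that $\mathbb E|w_0/\ell-Z|\lesssim\ell^{-1/4}$. Moreover, on each edge, $\mathbb E|\nabla w|^2\lesssim1$ and $\mathbb E|\nabla w|^4\lesssim\ell^{4/3}$.*

The proof obtains a lattice version of the Ward identity behind [16] from one integration by parts. It then concludes by Stein's method [5].

### 2.4. Return to the $\ell_1$ Data-Fidelity

Put $V(s)=\lambda U(\ell s)$, so that $e^{-V}$ is a probability density. Put $p(s)=\ell U'(\ell s)$, where $U'$ is the right derivative.

Let $\eta=\ell^{-c}$, with $c\in(0,1/2)$ to be fixed later. Let $p^\flat$ be $p$ truncated to $[-1/\eta,1/\eta]$, and put $s_-=\inf\{s:p(s)\ge-1/\eta\}\in[-B/\ell,0]$. Let $S$ denote convolution with a fixed smooth probability density on $[0,1]$, rescaled to $[0,\eta^2]$. For $b\ge0$, define

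$$Q=Sp^\flat,\qquad P(s)=Q(s)-\eta^{-4}S\big[(s_-+\eta-\cdot)^+\big](s)+\eta^2s-b. \tag{10}$$

The second term keeps $w/\ell$ above $s_-$, the third supplies a mass, and the last pushes $w$ above $v$.

**Lemma 2.** *For $\ell$ large and $b$ below a small absolute constant, Proposition* 1 *applies to* (10) *with $H=\eta^{-7}$. The law of $Z$ is within $C(\eta+b)$ of $e^{-V}ds$ in total variation, and $\mathbb E|Z|\le C$. Furthermore, $\bar w=\max(w,\ell s_-)$ satisfies $\mathbb E(\bar w_0-w_0)^4\le\ell^{-4}$.*

**Proposition 2.** *Under* H1 *and* H2, *the distribution functions of $\overline v_0^{\Lambda_n}/\ell$ and $\underline v_0^{\Lambda_n}/\ell$ differ from that of $e^{-V}ds$ by at most the right side of* (4).

Theorem 1 follows from Proposition 2 and (8).

## 3. Exact Fitting of Uncorrupted Pixels

### 3.1. Main Result

**Theorem 2.** *Fix $\varphi$ satisfying* H1, *a level $a\in(0,1)$, and exponents $1<\gamma_1\le\gamma_2$. Let* H2 *hold with $\mu$ given by* (5), *and suppose that*

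$$\varepsilon^{-\gamma_1}\le\beta\le\varepsilon^{-\gamma_2},\qquad n\ge\beta\varepsilon^{-3}.$$

*Then, for either neighborhood, as $\varepsilon\to0$,*

$$\mathbb P\big(\hat x_0=y_0\ \big|\ y_0=a\big)=(2+o(1))\,\varepsilon\ln\frac1\varepsilon. \tag{11}$$

This probability is much smaller than the error term in (4). The lemmas below carry the limit law down to the required scale.

### 3.2. Fine Properties of the Solution

We work under the assumptions of Theorem 2. We may take $n=\lceil\beta\varepsilon^{-3}\rceil$. Then

$$\ell\sim\frac1{2\pi\kappa\varepsilon},\qquad\ln n=O(\ln\ell),\qquad \ell/B=O(\ell^{1-\gamma_1}).$$

In this subsection $v$ denotes either $\overline v^{\Lambda_n}$ or $\underline v^{\Lambda_n}$. To generate the data, declare each pixel *clean* with probability $\varepsilon$, and give it an independent fair sign $\xi_i$. A pixel that is not clean has $y_i=(1+\xi_i)/2$.

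An event is *negligible* if its probability is $O(\ell^{-k})$ for every $k$. The symbol $\mathcal L$ stands for a fixed power of $\ln\ell$, which may change from line to line. We call $v$ *confined* if $|v|\le\ell\ln^5\ell$ on $\Lambda_{n/2}$. Finally, $\|f\|_*$ is the supremum of $\langle f,d\rangle$ over all $d$ supported in $\Lambda_n$ with $\|\nabla d\|\le1$.

**Lemma 3.** *Outside a negligible event, $|v|\le\ell\ln^4\ell$ on $\Lambda_{n/2}$.*

**Lemma 4.** *Let $v$ and $v'$ be two solutions with the same boundary value.*

(a) *If their data differ only at $i$, then $\|v'-v\|_\infty\le C|u_i'-u_i|\ln\ell$.*

(b) *Suppose that both are confined and have the same clean pixels, and that their signs differ only in $\Lambda_{n/2}$. Put $f_i=0$ at clean pixels and $f_i=\xi_i'-\xi_i$ elsewhere. Let $\chi$ be supported in $\Lambda_{n/4}$, and let $N_\chi$ be the number of clean pixels in its support. Then*

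$$|v_0'-v_0-\chi_0|\le\mathcal L\Big(\|f-L\chi\|_*+\frac\ell B\|\nabla\chi\|+N_\chi\Big).$$

*If $\chi\ge0$, the term $N_\chi$ can be omitted from the upper bound on $v_0'-v_0-\chi_0$.*

Fix a smooth non-increasing function $\zeta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

$$\chi^\rho(x)=\frac1{\ln2}\int_{|x|}^\infty\Big(\zeta\big(\tfrac t{2\rho}\big)-\zeta\big(\tfrac t\rho\big)\Big)\frac{dt}t,\qquad J_\rho=\mathbb E\big[1_{\{v_0>0\}}\langle\xi,L\chi^\rho\rangle\big].$$

The function $\chi^\rho$ is non-negative, equals $1$ at the origin, and vanishes for $|x|\ge4\rho$.

**Lemma 5.** *Fix $\delta\in(0,1/4)$. For $\varepsilon$ small:*

(a) *$\mathbb P(|v_0|\le t)\le3t/\ell$ for all $t\ge\ell^\delta$;*

(b) *$\ell J_\rho=1+o(1)$ uniformly for $\ell^\delta\le\rho\le\ell^{1-\delta}$, and $\ell J_\rho\le7$ for $\ell^{1-\delta}\le\rho\le\ell$.*

**Lemma 6.** *For $1\le t\le\ell^{1/8}$, we have $\mathbb P(|v_0|\le t)\le Ct/\ell$.*

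In Lemma 5, the noise near the origin smooths the law of $v_0$ while the nonlinear term is still small. This idea is akin to [9], and here it is iterated over scales. Lemma 6 uses a chain argument in the spirit of [8].

### 3.3. What the Results Say About the Method

*False detections.* In the regime of Theorem 2, the restoration error is of order $1/(\beta\varepsilon)$ and tends to zero. Nevertheless, almost every uncorrupted pixel is declared an outlier. Changing $\varphi$, the neighborhood, or $\beta$ within the stated range does not alter the leading term of (11).

*Comparison with median filters.* A median filter with an odd window maps a binary image to a binary image. By Corollary 1(b), the minimizer of (1) turns fair binary noise into asymptotically uniform gray levels.

*Slowly varying images.* Suppose that the data on $\Lambda_n$ are within $\Delta$ of data satisfying H2. Applying Lemma 1 to $v\pm B\Delta$ gives (4) with the additional term $B\Delta/\ell$. Hence Corollary 1(a) remains true if the original image varies by $o(1/(\beta\varepsilon))$ on $\Lambda_n$.

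*Scope.* We have not optimized $c$, or the lower bound on $n$ in Theorem 2. The potentials $|t|^\alpha$ with $1<\alpha<2$, used for the pictures in [15], remain open.

## Appendix

For $r\ge1$, the function $\varrho_r(x)=-\zeta'(|x|/r)/(2\pi r|x|)$ is a probability density on $\mathbb R^2$, and $\sum_j\varrho_r(j)=1+O(1/r)$. If $r<R$ and $\theta(x)=\zeta(|x|/R)-\zeta(|x|/r)$, then

$$\operatorname{div}\big(\theta(x)\,x/|x|^2\big)=2\pi(\varrho_r-\varrho_R). \tag{12}$$

For $0<m\le1/2$, put $G^m=(L+m^2)^{-1}$ on a torus of side $N\ge1/m$. Then

$$\begin{gathered}0\le G^m_{ij}\le G^m_{00}\le C\ln\frac1m,\qquad\|\nabla G^m_{0\cdot}\|^2\le G^m_{00},\\ \sum_jG^m_{0j}=m^{-2},\qquad\sum_j(G^m_{0j})^2\le Cm^{-2},\qquad\sum_j|j|^2G^m_{0j}\le Cm^{-4}.\end{gathered} \tag{13}$$

The last bound follows from $L|j|^2\ge-C$. The others follow from the maximum principle and from Fourier series, the symbol of $L$ being comparable to $|k|^2$. If $q\ge m^2$ is diagonal, then $0\le(L+q)^{-1}\le G^m$ entrywise.

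**Proof of Lemma 1:** Put $d=(v-v')^+$. Where $d_i>0$ we have $v_i-Y_i>v_i'-Y_i'$, and so $u_i\ge u_i'$. Hence $c_\varphi\|\nabla d\|^2\le\langle\mathcal Av-\mathcal Av',d\rangle\le0$, and $d=0$.

Let $Y=Y'$. The inequality $u_i\le u_i'$ is clear if $v_i<v_i'$. If $v_i=v_i'$, it follows from $u_i=\sum_e\sigma(v_{i+e}-v_i)$. ∎

**Proof of Proposition 1:** After a translation, $P(0)=0$. Put $g(t)=\ell^{-1}P(t/\ell)$ and $m^2=1/(H\ell^2)$, so that $m^2\le g'\le H^2m^2$ and $|g''|\le H\ell^{-3}$. The map $\xi\mapsto w$ is $\mathcal C^2$ with bounded first and second derivatives. Its Jacobian is the symmetric matrix $G=(L+g'(w))^{-1}\le G^m$.

*Step 1: moments.* In this step the $\xi_i$ may be signs or standard Gaussian variables. If $m^2\le q\le H^2m^2$, then

$$(L+q)h=(L+m^2)z\quad\Longrightarrow\quad|h|\le|z|+H^2m^2G^m|z|, \tag{14}$$

because $h-z=(L+q)^{-1}(m^2-q)z$. Taking $h=w$ and $z=G^m\xi$ gives $\|w_0\|_{L^4}\lesssim\ell$.

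Since $w_0g(w_0)\ge0$ and $0\le\partial w_0/\partial\xi_0\le G^m_{00}$, we have $\mathbb E[w_0(Lw)_0]\le\mathbb E[w_0\xi_0]\le G^m_{00}$. By stationarity, $\mathbb E|\nabla w|^2\lesssim1$.

Next write $w=G^m\xi+G^m(m^2w-g(w))$. Splitting the sum at $|j|=\ell^{4/3}$ and using (13) gives $\|\nabla G^m_{0\cdot}\|_1\lesssim\ell^{4/3}$. Thus, on each edge, $\|\nabla w\|_{L^4}\lesssim1+\ell^{4/3}/\ell$, as claimed.

*Step 2: an identity for Gaussian noise.* Let $\xi$ be Gaussian, and let $F\in\mathcal C^1$ satisfy $|F|+|F'|\lesssim1$. In Steps 2 and 3, $O(\cdot)$ is meant in the sense of $\lesssim$. Put

$$\mathcal C_j=\mathbb E[F(w_0/\ell)P(w_j/\ell)],\qquad\Gamma_j=\mathbb E[F'(w_0/\ell)\,G_{0j}\,g'(w_j)].$$

Since $L$ annihilates constants, $\sum_jG_{0j}g'(w_j)=1$. Hence $\sum_j\Gamma_j=\mathbb EF'(w_0/\ell)$.

For $\alpha\in\{1,2\}$, let $(K_\alpha z)_i=\frac12\sum_ee_\alpha z_{i+e}$. The matrix $K=K_\alpha$ is antisymmetric and commutes with $L$. Let $X$ be multiplication by the coordinate $j_\alpha\in(-N/2,N/2]$. Then $LX-XL=-2K+\Sigma$, where $\Sigma$ has entries $O(N)$ and is supported on the edges where the coordinate jumps. By (13), $(G\Sigma G)_{0j}=O(\ell^4/N)$. Since $G(LX-XL)G=XG-GX$,

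$$2(GKG)_{0j}=j_\alpha G_{0j}+O(\ell^4/N). \tag{15}$$

Let $\Phi_1=F(w_0/\ell)$ and $\Phi_2=P(w_j/\ell)$, and let $D$ denote the gradient in $\xi$. The trace of $KD^2\Phi_2$ vanishes by antisymmetry. Gaussian integration by parts therefore gives

$$\mathbb E\langle D\Phi_1,KD\Phi_2\rangle=-\mathbb E[\Phi_1\langle K\xi,D\Phi_2\rangle]=-\ell\,\mathbb E[\Phi_1\,g'(w_j)(GK\xi)_j]. \tag{16}$$

The left side equals $\mathbb E[F'(w_0/\ell)g'(w_j)(GKG)_{0j}]$.

Put $\mathcal D=Kg(w)-g'(w)Kw$. Taylor's formula, $\sum_ee_\alpha=0$ and Step 1 give $\mathbb E|\mathcal D_i|\lesssim\ell^{-3}$. Applying $K$ to (9) yields $GK\xi=Kw+G\mathcal D$, so

$$g'(w)\,GK\xi=Kg(w)-\mathcal D+g'(w)\,G\mathcal D.$$

Insert this and (15) into (16). For $N\ge\ell^4$ we obtain

$$j_\alpha\Gamma_j=-2(K_\alpha\mathcal C)_j+O(\ell^{-2}). \tag{17}$$

*Step 3: summation.* Take $r=\lceil\ell^{1/2}\rceil$ and $R=\ell^{3/2}$ in (12), and put $\Theta(x)=\theta(x)x/|x|^2$. By Taylor's formula, $\sum_\alpha(K_\alpha\Theta_\alpha)_j=\kappa\operatorname{div}\Theta(j)+O((r+|j|)^{-3})$. Also $\sum_j|\Theta(j)|\le CR$ and $|\mathcal C_j|\lesssim1$. Multiplying (17) by $\Theta_\alpha(j)$ and summing over $j$ and $\alpha$ gives

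$$\sum_j\theta(j)\Gamma_j=\lambda\sum_j\big(\varrho_r(j)-\varrho_R(j)\big)\mathcal C_j+O(\ell^{-1/2}).$$

The three sums are evaluated as follows.

- By (13), $\sum_j(1-\theta(j))|\Gamma_j|\lesssim\ell^{-2}(r^2+\ell^4/R^2)\lesssim\ell^{-1}$.
- By Step 1, $|\mathcal C_j-\mathcal C_0|\lesssim|j|/\ell$. Hence $\sum_j\varrho_r(j)\mathcal C_j=\mathcal C_0+O(\ell^{-1/2})$.
- By (9), $\langle\varrho_R,P(w/\ell)\rangle=\ell\langle\varrho_R,\xi\rangle-\ell\langle L\varrho_R,w\rangle$. Hence $\sum_j\varrho_R(j)\mathcal C_j=O(\ell/R)$.

Consequently,

$$\big|\mathbb E\,(F'-\lambda PF)(w_0/\ell)\big|\lesssim\ell^{-1/2}.$$

Put $\tilde V(s)=\lambda\int_0^sP$. Given a continuous $h$ with $|h|\le1$ and $\mathbb Eh(Z)=0$, take

$$F(s)=e^{\tilde V(s)}\int_{-\infty}^she^{-\tilde V}=-e^{\tilde V(s)}\int_s^\infty he^{-\tilde V}.$$

Then $F'-\lambda PF=h$. Strong convexity of $\tilde V$ gives $|F|\lesssim1$ and $|\lambda PF|\le1$, so $|F'|\le2$. Hence the total variation distance between the laws of $w_0/\ell$ and $Z$ is $\lesssim\ell^{-1/2}$. Both have second moments $\lesssim1$, so a maximal coupling gives $\mathbb E|w_0/\ell-Z|\lesssim\ell^{-1/4}$.

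*Step 4: from Gaussian variables to signs.* Cut the torus into $r\times r$ blocks and attach an independent Brownian motion to each. Let the Gaussian variables $\xi'$ of a block be its first $r^2$ increments over unit times. Let the signs $\xi$ be its first $r^2$ successive displacements of size one (Skorokhod embedding). These take a total time $T$ with mean $r^2$ and variance $2r^2/3$. So the sum of $\xi-\xi'$ over the block has second moment $\mathbb E|T-r^2|\le r$.

Put $z=G^m(\xi-\xi')$. On each block, split $G^m_{i\cdot}$ into its mean and the remainder. Independence of the blocks and the Poincaré inequality give

$$\mathbb Ez_i^2\le Cr^2\|\nabla G^m_{i\cdot}\|^2+Cr^{-1}\sum_j(G^m_{ij})^2\lesssim\ell^{3/2}.$$

By (14), applied to the difference of the two solutions, they differ at the origin by $\lesssim\ell^{3/4}$ in $L^2$. ∎

**Proof of Lemma 2:** We have $\eta^2\le P'\le C\eta^{-4}$ and $|P''|\le C\eta^{-6}$, which proves the first claim.

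The function $V$ is convex, $V\ge V(0)=0$, and $\int e^{-V}=1$. So $\{V\le1\}$ has length less than $3$, and $V(s)\ge|s|/3-1$. The function $V^\flat=\lambda\int_0^sp^\flat$ equals $V$ on an interval that contains $0$ and has left endpoint $s_-$. Outside that interval its slopes are $\pm\lambda/\eta$. Therefore

$$|s|/3-1\le V^\flat\le V,\qquad\int(e^{-V^\flat}-e^{-V})\le\eta,\qquad\int_{-\infty}^{s_-+2\eta}e^{-V^\flat}\le3\eta.$$

Since $|SV^\flat-V^\flat|\le\lambda\eta$, the function $\lambda P$ has a primitive of the form

$$\tilde V=V^\flat+V_1+\lambda(\eta^2s^2/2-bs)+O(\eta),$$

where $V_1\ge0$ vanishes for $s\ge s_-+2\eta$. For $\lambda b\le1/6$, it follows that $e^{-\tilde V}\le Ce^{-|s|/6}$ and $\int|e^{-\tilde V}-e^{-V}|\le C(\eta+b)$. This proves the claims about $Z$.

Put $A=\eta^{-4}+\eta^2$. By (10), $P(s)\le A(s-s_--\eta/2)$ for all $s$. The maximum principle gives

$$w\ge\ell(s_-+\eta/2)+(L+A\ell^{-2})^{-1}\xi.$$

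By (13), the last term is sub-Gaussian with variance at most $C\eta^4\ell^2$. Hence $\mathbb E(\bar w_0-w_0)^4\le C\ell^4e^{-1/(C\eta^2)}\le\ell^{-4}$. ∎

**Proof of Proposition 2:** We may assume that $\ell$ is large and that $B\ell/n^2$ is small. In particular, $B\ge\ell/2$. Write $\Lambda=\Lambda_n$ and $v=\overline v^\Lambda$, and embed $\Lambda_{n+1}$ in a large torus.

*Step 1: the noise.* Let $\omega_i$ be independent and uniform on $(-1,1)$. Since $U'(t)=2\mathbb P(Y_i\le t)-1$, we can realize the data so that $Y_i\le t$ if and only if $\omega_i\le U'(t)$. Put

$$\xi_i=\operatorname{sign}\omega_i,\qquad R_i(z)=\xi_i+2\cdot1_{\{\omega_i\le z\}}-1.$$

The function $R_i$ is non-decreasing. For $|z|\le1$ it satisfies $\mathbb ER_i(z)=z$ and $\mathbb ER_i(z)^2=2|z|$.

*Step 2: a test function.* Put

$$\psi_i=8Bn^{-2}\sum_{\alpha=1}^2\big((|i_\alpha|-n/2)^+\big)^2. \tag{18}$$

Then $\psi=0$ on $\Lambda_{n/2}$ and $\psi\ge2B$ outside $\Lambda$. On $\Lambda_{n+1}$ we have $|L\psi|\le C_1B/n^2$ and $|\nabla\psi|\le CB/n$.

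Take $b=2\eta+C_1B\ell/n^2$ in (10), let $w$ solve (9), and put $W=\bar w+\psi$. Outside $\Lambda$ we have $W\ge B\ge v$. Hence

$$d=\min\big((v-W)^+,\eta\ell\big)$$

is supported in $\Lambda$.

On the edges meeting $\Lambda$, put $\mathcal R=\sigma(\nabla W)-\nabla w-\nabla\psi$. By (6), $|\mathcal R|\le C|\nabla W|^2/B+|\nabla(\bar w-w)|$. So Proposition 1 and Lemma 2 give $\mathbb E\|\mathcal R\|^2\lesssim|\Lambda|\ell^{-2/3}$.

Since $d$ is a non-decreasing 1-Lipschitz function of $v-W$, we have $(\sigma(\nabla v)-\sigma(\nabla W))\nabla d\ge c_\varphi|\nabla d|^2$ on each edge. Testing (7) and (9) against $d$ gives

$$c_\varphi\|\nabla d\|^2+\langle\mathcal R,\nabla d\rangle+\sum_i\Big(u_i+\xi_i-\ell^{-1}P(w_i/\ell)+(L\psi)_i\Big)d_i\le0. \tag{19}$$

*Step 3: averaging.* Put $Q_i=Q(w_i/\ell)$. We have $Q\le p^\flat$ everywhere and $p^\flat\le p$ on $[s_-,\infty)$, so $Q_i/\ell\le U'(\bar w_i)$. If $d_i>0$, then $v_i>\bar w_i$, and therefore $u_i+\xi_i\ge R_i(Q_i/\ell)$.

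Let $T_k(z)=(1-|z/\eta-k|)^+$ for integers $|k|\le\eta^{-2}+1$. On the range of $Q$, we have $\sum_kT_k=1$ and $\sum_kk\eta T_k(z)=z$. Let $\Xi_i^k$ be $R_i((k-1)\eta/\ell)$ minus its mean. Monotonicity of $R_i$ gives

$$R_i(Q_i/\ell)\ge(Q_i-\eta)/\ell+\sum_kT_k(Q_i)\,\Xi_i^k.$$

By (10) and the choice of $b$, wherever $d_i>0$ the bracket in (19) is at least

$$\frac\eta\ell-\frac{\eta^2|w_i|}{\ell^2}+\sum_kT_k(Q_i)\,\Xi_i^k. \tag{20}$$

For each $k$, the $\Xi_i^k$ are independent and centered, with variance $\lesssim1/\ell$. Hence

$$\mathcal Z=\sum_k\big\langle1_\Lambda\Xi^k,\,G^{1/\ell}1_\Lambda\Xi^k\big\rangle^{1/2}$$

satisfies $\mathbb E\mathcal Z^2\lesssim|\Lambda|/\ell$.

Put $d_i^k=T_k(Q_i)d_i$. We have $0\le d\le\ell$, and $t\mapsto T_k(Q(t/\ell))$ has Lipschitz constant $\lesssim1/\ell$. Thus $\langle d^k,(L+\ell^{-2})d^k\rangle\le2\|\nabla d\|^2+\mathcal S^2$, where $\mathcal S^2\lesssim|\Lambda|+\sum|\nabla w|^2$ and the sum runs over the edges meeting $\Lambda$. In particular, $\mathbb E\mathcal S^2\lesssim|\Lambda|$. By the Cauchy–Schwarz inequality,

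$$\sum_k|\langle\Xi^k,d^k\rangle|\le\mathcal Z\big(\sqrt2\,\|\nabla d\|+\mathcal S\big).$$

Combining this with (19), (20) and Young's inequality gives

$$\frac\eta\ell\sum_id_i\le\frac{\eta^3}\ell\sum_{i\in\Lambda}|w_i|+C\|\mathcal R\|^2+C\mathcal Z^2+\mathcal Z\mathcal S. \tag{21}$$

The last three terms have expectation $\lesssim|\Lambda|\ell^{-1/2}$.

*Step 4: conclusion.* Recall that $H=\ell^{7c}$. Fix $c$ so small that every quantity above that is $\lesssim\ell^{-1/4}$ is at most $C\eta^3$. Then $\mathbb E|w_i|\le C\ell$, and (21) yields

$$\sum_{i\in\Lambda}\mathbb P(v_i\ge W_i+\eta\ell)\le C\eta|\Lambda|.$$

So some $i\in\Lambda_{n/2}$ has $\mathbb P(v_i\ge\bar w_i+\eta\ell)\le C\eta$. By Proposition 1, Lemma 2 and Markov's inequality, for every $s$,

$$\mathbb P(v_i>\ell s)\le\mathbb P(Z>s-2\eta)+C\eta\le\int_s^\infty e^{-V}+C(\eta+b).$$

Since $\Lambda_n-i\subset\Lambda_{2n}$, translation invariance and monotonicity in the domain give the same bound for $\overline v_0^{\Lambda_{2n}}$. After changing $C$, it holds for $\overline v_0^{\Lambda_n}$. Applying it to the data $1-y$ bounds the lower tail of $\underline v_0^{\Lambda_n}$. As $\underline v^{\Lambda_n}\le\overline v^{\Lambda_n}$, both variables satisfy both bounds. ∎

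The remaining proofs use the notation of Section 3.2 and two published facts.

First, there is a potential kernel $\mathfrak a$ on $\mathbb Z^2$ with $\mathfrak a(0)=0$, $L\mathfrak a=-\delta_0$ and

$$\mathfrak a(j)=\frac{\ln|j|}{2\pi\kappa}+\text{const}+O(|j|^{-2}); \tag{22}$$

see [13, Section 4.4]. The effective resistance between $0$ and $j$ is $2\mathfrak a(j)$. Hence, for $d$ supported in $\Lambda_n$,

$$(d_0-d_j)^2\le C\ln(2+|j|)\,\|\nabla d\|^2,\qquad\|d\|_\infty^2\le C\ln\ell\ \|\nabla d\|^2. \tag{23}$$

In particular, $\|f\|_*\le\mathcal L\|f\|_1$.

Second, let $X_j$ be independent centered vectors in a Hilbert space, with $\|X_j\|\le M$ and $\sum\mathbb E\|X_j\|^2\le s^2$. Then $\mathbb P(\|\sum X_j\|\ge t)\le2\exp(-t^2/(2s^2+2Mt))$ [17]. So, for independent $f_j$ bounded by $2$, outside a negligible event,

$$\|f-\mathbb Ef\|_*\le\mathcal L\Big(1+\sum_j\operatorname{Var}f_j\Big)^{1/2}. \tag{24}$$

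**Proof of Lemma 3:** Put $f_i=1$ if $y_i=1$ and $f_i=-1$ otherwise, so that $\mathbb Ef_i=-\varepsilon$. Extend $f$ independently to a large torus. Let $m=\varepsilon/\ln^2\ell$ and $z=G^m(f+\varepsilon)$. By (13) and Hoeffding's inequality, outside a negligible event, $|z|\le m^{-1}\ln\ell$ and $|\nabla z|\le\ln^2\ell$ on $\Lambda_{n+1}$.

With $\psi$ as in (18), the function $W=z+2m^{-1}\ln\ell+\psi$ is positive and exceeds $v$ on the outer boundary of $\Lambda_n$. By (6), on $\Lambda_n$,

$$\mathcal AW\ge f+\varepsilon-m\ln\ell-CB/n^2-C(\ln^4\ell)/B\ge f.$$

Where $v_i>W_i>0$, (7) gives $(\mathcal Av)_i\le f_i$. Testing against $(v-W)^+$ shows that $v\le W$. On $\Lambda_{n/2}$ this is at most $3\varepsilon^{-1}\ln^3\ell$. The lower bound is symmetric. ∎

**Proof of Lemma 4:** At every pixel where the two data agree, $(u_j'-u_j)(v_j'-v_j)\ge0$. In case (a) this gives $c_\varphi\|\nabla(v'-v)\|^2\le|u_i'-u_i|\,\|v'-v\|_\infty$, and (23) concludes.

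In case (b), confinement implies $u_i=-\xi_i$ and $u_i'=-\xi_i'$ at the corrupted pixels of $\Lambda_{n/2}$. Write $\sigma(\nabla v')-\sigma(\nabla v)=\mathbf c\,\nabla(v'-v)$. By (6), $\mathbf c\ge c_\varphi$ everywhere, and $|\mathbf c-1|\le\mathcal L\ell/B$ wherever $\nabla\chi\ne0$. Testing the difference of the two equations against $d=v'-v-\chi$ gives

$$c_\varphi\|\nabla d\|^2\le\langle f-L\chi,d\rangle+\mathcal L\frac\ell B\|\nabla\chi\|\,\|\nabla d\|+2N_\chi\|d\|_\infty.$$

Now apply (23). If $\chi\ge0$, test against $d^+$ instead. Then $d_i>0$ implies $v_i'>v_i$, so the clean pixels contribute with the favorable sign. ∎

**Proof of Lemma 5:** Fix $\gamma>0$, and let $\rho\le\ell$ and $\ell^\gamma\le|s|\le\ell^{-\gamma}\rho$. Put $\tau=sL\chi^\rho/(1-\varepsilon)$. This function is supported on $O(\rho^2)$ pixels, and $|\tau_j|\le C|s|/\rho^2$. Let $\xi_j'$ be signs of mean $\tau_j$, coupled independently at each pixel so that $\mathbb P(\xi_j'\ne\xi_j)=|\tau_j|/2$. Let $v'$ be the corresponding solution. We evaluate $\mathbb P(v_0'>0)$ in two ways.

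*Change of measure.* The density of the law of $\xi'$ with respect to that of $\xi$ is

$$\prod_j(1+\tau_j\xi_j)=1+\langle\tau,\xi\rangle+D.$$

Here $\mathbb ED=0$ and $\|D\|_{L^2}\le C\|\tau\|^2\le Cs^2/\rho^2$. In particular, $v'$ is confined outside a negligible event.

Let $v''$ be obtained from $v$ by resampling the fair signs on the support of $\tau$. It has the law of $v$ and is independent of $D$. By Lemma 4(b) with $\chi=0$ and by (24), $|v_0''-v_0|\le\mathcal L\rho$ outside a negligible event. Thus

$$\big|\mathbb E[1_{\{v_0>0\}}D]\big|=\big|\mathbb E[(1_{\{v_0>0\}}-1_{\{v_0''>0\}})D]\big|\le\mathbb E|D|\ \mathbb P(|v_0''|\le\mathcal L\rho)+O(\ell^{-2}).$$

Suppose that

$$\mathbb P(|v_0|\le t)\le3t/\ell\quad\text{for all }t\ge\rho. \tag{25}$$

Then we obtain

$$\mathbb P(v_0'>0)-\mathbb P(v_0>0)=\frac{sJ_\rho}{1-\varepsilon}+o(|s|/\ell). \tag{26}$$

*Coupling.* Apply Lemma 4(b) with $\chi=s\chi^\rho$. We have $\mathbb Ef=L\chi$, $\sum_j\operatorname{Var}f_j\le C|s|$ and $\|\nabla\chi\|\le C|s|$. Outside a negligible event, $N_\chi\le\mathcal L(1+\varepsilon\rho^2)$, and (24) gives

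$$|v_0'-v_0-s|\le\mathcal L\big(\sqrt{|s|}+|s|\ell/B+\rho^2/\ell\big). \tag{27}$$

Put $M(s)=\mathbb P(v_0>-s)-\mathbb P(v_0>0)$. If also $|s|\ge\ell^\gamma\rho^2/\ell$, the right side of (27) is at most $|s|/\ln^2\ell$. Use (26) and (27) with $s\pm|s|/\ln\ell$ in place of $s$. Up to negligible terms, the two resulting values of $\mathbb P(v_0'>0)$ enclose $\mathbb P(v_0>-s)$. Hence, under (25),

$$\frac{M(s)}s=(1+o(1))J_\rho+o(1/\ell)\quad\text{uniformly for}\quad\ell^\gamma\Big(1+\frac{\rho^2}\ell\Big)\le|s|\le\ell^{-\gamma}\rho. \tag{28}$$

*Descent through the scales.* Call $\vartheta\in(0,1)$ *attained* if $M(s)=(1+o(1))s/\ell$ uniformly for $\ell^\vartheta\le|s|\le\ell/\ln\ell$. Since $U(t)=\varepsilon|t|$ in this range, Proposition 2 shows that $1-c/2$ is attained. If $\vartheta$ is attained, then (25) holds for $\rho\ge\ell^\vartheta$, the large values of $t$ being covered by Proposition 2.

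Given an attained $\vartheta$, take $\rho=\ell^{(1+3\vartheta)/4}$. Using (28) with $s=\ell^\vartheta$ gives $\ell J_\rho\to1$. Using it again shows that every $\vartheta'\in(0,\vartheta)$ with $\vartheta'>(3\vartheta-1)/2$ is attained. Each step can multiply $1-\vartheta$ by nearly $3/2$. So every exponent in $(0,1)$ is attained after finitely many steps, which proves (a).

For $\ell^\delta\le\rho\le\ell^{1-\delta}$, take $s=\rho\ell^{-\delta/2}$ in (28). This gives $\ell J_\rho=1+o(1)$.

For $\ell^{1-\delta}\le\rho\le\ell$, take $s=\ell^{1/2}$. The one-sided form of Lemma 4(b) gives $v_0'\le v_0+2s$ outside a negligible event. By (a), the left side of (26) is at most $(6+o(1))s/\ell$. Hence $\ell J_\rho\le7$. ∎

**Proof of Lemma 6:** Put $\rho=\ell^{1/8}$ and $R=\rho^2$. Choose $\lfloor\rho^2\rfloor$ disjoint pairs $(j,j')$ with $\rho\le|j|\le2\rho$ and $4\rho\le|j'|\le5\rho$. Let $M$ be the number of pairs with $\xi_j\ne\xi_{j'}$, and order these pairs uniformly at random.

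Let $v^{(k)}$ be the solution in which the first $k$ of them have $(\xi_j,\xi_{j'})=(1,-1)$ and the others have $(-1,1)$. We can realize $v$ as $v^{(k^*)}$, where, conditionally on the order and on all the other information, $k^*$ has the binomial law $\pi$ with parameters $M$ and $1/2$.

Let $\mathcal G$ be the event that $M\ge\rho^2/4$, that all $v^{(k)}$ are confined, and that no pixel with $|i|\le2R$ is clean. It does not involve $k^*$. The first two conditions fail with negligible probability, by Hoeffding's inequality and Lemmas 3 and 4(a). By Lemmas 4(a) and 5(a), the probability that the third fails while $|v_0|\le t$ is at most

$$CR^2\varepsilon\ \mathbb P(|v_0|\le t+C\ln\ell)\le C\rho^5/\ell^2=o(1/\ell).$$

On $\mathcal G$, passing from $k$ to $k+1$ corresponds to $f=2(\delta_j-\delta_{j'})$. Apply Lemma 4(b) with

$$\chi_i=2\big(\mathfrak a(i-j')-\mathfrak a(i-j)\big)\,\zeta(|i|/R).$$

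By (22), $\|f-L\chi\|_1\le C\rho/R$ and $\|\nabla\chi\|\le\mathcal L$, while $N_\chi=0$. Therefore

$$v_0^{(k+1)}-v_0^{(k)}=\frac1{\pi\kappa}\ln\frac{|j'|}{|j|}+o(1),$$

which lies between two positive constants. So at most $Ct$ indices $k$ have $|v_0^{(k)}|\le t$. For any such $k$, we have $|v_0^{(k')}|\le C\rho$ whenever $|k'-k|\le\rho$.

We also have $\pi(k)\le C\rho^{-1}\sum_{|k'-k|\le\rho}\pi(k')$. If $|k-M/2|\ge\rho$, this follows from unimodality. Otherwise the sum is bounded below by a constant, and $\pi(k)\le C/\rho$. Consequently, by Lemma 5(a),

$$\mathbb P(|v_0|\le t,\ \mathcal G)\le\frac{Ct}\rho\,\mathbb P(|v_0|\le C\rho)\le\frac{Ct}\ell.\qquad∎$$

**Proof of Theorem 2:** Put $I_j=2\mathbb E[1_{\{v_0>0\}}\xi_j]$. By Lemma 1, this is the probability that changing $\xi_j$ changes the indicator of $\{v_0>0\}$. Lemmas 4(a) and 6 give $0\le I_j\le C\ln\ell/\ell$.

*Step 1: exact fitting and $I_0$.* Let $v^+$, $v^-$ and $v^\circ$ be the solutions with $y_0$ replaced by $1$, $0$ and $a$. Then $v^-\le v^\circ\le v^+$. If $v_0^\circ<0$, raising $y_0$ preserves (7), so $v^+=v^\circ$; this is the property in [15, Lemma 3]. Likewise, $v_0^\circ>0$ implies $v^-=v^\circ$. Hence $v_0^\circ=0$ if and only if $v_0^-\le0\le v_0^+$.

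We have $I_0=(1-\varepsilon)\mathbb P(v_0^-\le0<v_0^+)$. Lemma 6 also gives

$$\mathbb P(|v_0^\pm|\le1)\le3\,\mathbb P(|v_0|\le1)=O(1/\ell). \tag{29}$$

Therefore

$$\mathbb P(v_0=0\mid y_0=a)=I_0+O(1/\ell). \tag{30}$$

*Step 2: averages of $I_j$.* Put $\bar I_\rho=\sum_j\varrho_\rho(j)I_j$. By (12) and Taylor's formula, $L\chi^\rho$ differs from $\frac{2\pi\kappa}{\ln2}(\varrho_\rho-\varrho_{2\rho})$ by $O(1/\rho)$ in the norm $\|\cdot\|_1$. Since $J_\rho=\frac12\langle I,L\chi^\rho\rangle$,

$$\bar I_\rho-\bar I_{2\rho}=\frac{\ln2}{\pi\kappa}J_\rho+O\Big(\frac{\ln\ell}{\rho\ell}\Big).$$

Fix $\delta\in(0,1/4)$, and sum over $\rho=2^k\ell^\delta$ using Lemma 5(b). For a lower bound, stop at $\ell^{1-\delta}$ and use $\bar I_\rho\ge0$. For an upper bound, continue up to $\ell$ and use $\bar I_\rho\le2\mathbb E|\langle\xi,\varrho_\rho\rangle|\le C/\rho$. We find

$$\bar I_{\ell^\delta}=\big(1+O(\delta)+o(1)\big)\frac{\ln\ell}{\pi\kappa\ell}. \tag{31}$$

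*Step 3: from the average to $I_0$.* Let $0<|j|\le2\ell^\delta$, and suppose that neither $0$ nor $j$ is clean. Let $\Delta$ be the change in the solution when $(\xi_0,\xi_j)$ passes from $(-1,1)$ to $(1,-1)$. Suppose that both solutions are confined.

On $E=\{i:\Delta_i\ne0\}\cup\{0,j\}$, the difference of the equations has the form $(L_{\mathbf c}+q)\Delta=2(\delta_0-\delta_j)$. Here $L_{\mathbf c}$ is the Laplacian with edge weights $\mathbf c\ge c_\varphi$, and $q\ge0$ is diagonal. Its Green function $G$, with zero values outside $E$, is symmetric. By the maximum principle, $G_{0j}\le\min(G_{00},G_{jj})$. Thus $\Delta_j\le0\le\Delta_0$.

Moreover, $c_\varphi\|\nabla\Delta\|^2\le2(\Delta_0-\Delta_j)$, so (23) gives $0\le\Delta_0\le C\delta\ln\ell$. The exchange can therefore alter $1_{\{v_0>0\}}$ only if $|v_0|\le C\delta\ln\ell$. The excluded cases have probability $O(\varepsilon)$. Lemma 6 now gives

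$$|I_0-I_j|\le C\delta\ln\ell/\ell+O(1/\ell),$$

with $C$ independent of $\delta$. Combining this with (31), and letting $\delta\to0$ after $\varepsilon\to0$, we obtain

$$I_0\sim\frac{\ln\ell}{\pi\kappa\ell}\sim2\varepsilon\ln\frac1\varepsilon. \tag{32}$$

*Step 4: removing the boundary values.* Let $\overline u^\Lambda$ and $\underline u^\Lambda$ be the subgradients in (7) for the two extreme solutions. Summing (7) over $\Lambda'=\Lambda_{n/2}$ leaves only boundary edges, so

$$\sum_{i\in\Lambda'}\big(\overline u_i^{\Lambda'}-\underline u_i^{\Lambda'}\big)\le CBn.$$

By Lemma 1, each difference is non-negative and decreases as the domain grows. Since $\Lambda'-i\subset\Lambda_n$ for $i\in\Lambda'$, the solutions on $\Lambda_n$ satisfy $\mathbb E(\overline u_0-\underline u_0)\le CB/n=O(\ell^{-3})$. Hence

$$\mathbb P\big(\overline u_0-\underline u_0>\ell^{-1/2}\ \big|\ y_0=a\big)=O(\ell^{-3/2}).$$

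Suppose that $y_0=a$, that $\overline u_0-\underline u_0\le\ell^{-1/2}$, and that $\underline v_0\le0<\overline v_0$. Then $\underline u_0\ge1-\ell^{-1/2}$, which forces $\underline v_0=0$. Outside a negligible event, the solution $\underline v^-$ is confined and has subgradient $1$ at the origin. Lemma 4(a) then gives $|\underline v_0^-|\le1$, which has probability $O(1/\ell)$ by (29). The case $\underline v_0<0\le\overline v_0$ is symmetric.

So, conditionally on $y_0=a$, the numbers $\underline v_0$ and $\overline v_0$ have the same sign in $\{-1,0,1\}$ with probability $1-O(1/\ell)$. By (8), $\hat x_0-a$ then has that sign too. Together with (30) and (32), this proves (11). ∎
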